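# Global Convergence and Statistical Efficiency of Wasserstein Minimax Estimation for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression (MLR) models labeled data drawn from several unobserved groups. The Wasserstein minimax method WMLR of Diamandis et al. (2021) fits this model by gradient descent ascent (GDA). Its global optimality theorem covers two symmetric components, and it needs a reference vector whose predictions agree in sign with the true ones almost surely. For Gaussian covariates, this means knowing the true direction exactly. We prove a global guarantee for every fixed number of components, with a reference computed from the data and no alignment hypothesis. The covariate law is unknown. It may be any isotropic log-concave law, and it may also have heavy tails. Once the sample size $n$ exceeds a constant multiple of the dimension $d$, GDA converges linearly to a global minimax solution. The whole procedure takes $O(nd\log n)$ operations, and its mean squared error is within a factor $1+\varepsilon$ of the Cramér–Rao bound. We also prove a matching lower bound.

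## 1 Introduction

Labeled data are often pooled from subpopulations that respond differently to the same features, with no record of which subpopulation produced each sample. MLR describes this situation by drawing each response from one of $k$ unknown linear models. When the data come from many sources, as in federated learning, the covariate law is usually neither Gaussian nor known.

Diamandis, Eldar, Fallah, Farnia and Ozdaglar (2021) derived a minimax objective for MLR from optimal transport duality. Its discriminator is regularized toward a reference $\tilde\gamma$, and GDA finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps. Their main result (Theorem 3 there) concerns the population objective for two components $\pm\beta^*$. It states that a stationary point $\beta$ is globally optimal if both $\beta$ and $\beta^*$ satisfy
$$\max\big\{\mathbb P(\tilde\gamma^\top xx^\top\beta\le0),\ \mathbb P(\tilde\gamma^\top xx^\top\beta\ge0)\big\}=1.\tag{1}$$
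If $x$ has a positive density near the origin, (1) forces $\beta^*$ to be parallel to $\tilde\gamma$. An estimated reference cannot be expected to satisfy it.

We remove this hypothesis, together with the restriction to two components. The paper makes four contributions.

1. In the symmetric setting, we replace the right side of (1) by $1-\delta$, where $\delta>0$ depends only on the covariate law (Theorem 1). We also show that some localization is unavoidable (Proposition 3).
2. For every $k$, we show that the empirical objective has exactly one stationary point in a ball of dimension-free radius around a good reference. This point is globally optimal, and GDA converges to it linearly (Theorem 2).
3. We compute a good reference from $O(d)$ samples, with no initial guess and without knowing the covariate law (Proposition 2).
4. Our main result (Theorem 3) combines these steps. For $n\ge Cd$, the estimator has risk at most $(1+\varepsilon)\operatorname{tr}(\mathcal I^{-1})/n$, where $\mathcal I$ is the Fisher information. The leading constant cannot be improved (Theorem 4).

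### 1.1 Related Work

**EM for MLR.** With Gaussian covariates and two symmetric components, EM converges globally (Kwon et al., 2019) and attains the minimax rate (Kwon et al., 2021). For more components, Kwon and Caramanis (2020) prove local convergence. Ghosh (2026) allows general data distributions, again with a local guarantee. The global result of Candocia et al. (2026) concerns a different model, in which each component has its own well-separated Gaussian cluster of covariates.

**Global Algorithms for Gaussian Covariates.** Li and Liang (2018) learn noiseless mixtures with a sample size nearly linear in $d$. Diakonikolas and Kane (2020) obtain quasi-polynomial dependence on $k$. Cao et al. (2026) obtain polynomial dependence for density estimation and noiseless recovery. Tan and Venkataramanan (2023) compute the limiting error of approximate message passing. All of these analyses use Gaussianity. We keep $k$ fixed and do not improve their dependence on it.

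**Non-Gaussian Covariates.** Chen et al. (2014) treat two components under sub-Gaussian designs with independent coordinates. Tensor methods need linearly independent regressors, together with well-conditioned lifted features (Chaganty and Liang, 2013) or a known score function (Sedghi et al., 2016). List decoding needs certifiable anti-concentration and a number of samples that is a large power of $d$ (Karmalkar et al., 2019). Jain et al. (2023) allow heavy tails, but need batches of samples that share a label. We know of no earlier polynomial-time method that recovers the regressors from $O(d)$ unbatched samples for every isotropic log-concave design.

**Techniques.** The objective, and the argument that reduces stationarity to a moment equation, come from Diamandis et al. (2021), who build on Farnia et al. (2020). Regressing $y^2$ on $xx^\top$ follows Chaganty and Liang (2013). In Gaussian phase retrieval, positive semidefiniteness is known to identify the solution (Candès and Li, 2014; Demanet and Hand, 2014). Our proof for general designs uses covariates nearly orthogonal to the signal, as null initialization does (Chen et al., 2018). A grid search in an estimated subspace appears in Yi et al. (2014). Our test statistic is a trigonometric analogue of the product loss of Zhong et al. (2016) and the polynomial tests of Wu and Yang (2020). Obtaining efficiency from a pilot estimate is classical (van der Vaart, 1998, Section 5.7), although our pilot has only constant accuracy.

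### 1.2 Notation

A parameter $\beta\in\mathbb R^{d\times k}$ has columns $\beta_j$, and we identify it with the vector of its stacked columns. The Euclidean, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $\operatorname{dist}(\beta,\beta')$ for the minimum of $\|\beta-\beta'\|$ over column permutations. The standard normal density is $\phi$, and $P_W$ is the orthogonal projection onto $W$.

The integer $k\ge2$ and an exponent $q>4$ are fixed throughout. A positive quantity is *polynomial in* given parameters if it and its reciprocal are bounded by a polynomial in them, with degree and coefficients depending only on $k$ and $q$. The letters $C,c$ denote such quantities, and $C_k,c_k$ depend only on $k$. None of them depends on $d$ or $n$. Evaluating an elementary function or a one-dimensional Gaussian integral counts as one operation.

## 2 Problem Formulation

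We observe $n$ independent copies of $(x,y)$, where
$$y=\beta_z^{*\top}x+\xi,\qquad z\sim\mathrm{Unif}\{1,\dots,k\},\qquad \xi\sim\mathcal N(0,1),$$
and $x,z,\xi$ are independent. As in Diamandis et al. (2021), the weights are equal and the noise variance is known. We scale that variance to one.

**Assumption 1.** $\mathbb E|v^\top x|^q\le1$ for every unit vector $v$.

**Assumption 2.** There is $\rho\in(0,1]$ such that, for every subspace $W$ with $1\le\dim W\le k+1$ and every Borel set $A\subset W$,
$$\mathbb P(P_Wx\in A)\ge\rho\,\mathbb P(\rho U_W\in A),$$
where $U_W$ is uniform on the unit ball of $W$.

**Assumption 3.** $\|\beta_j^*\|\le R$ for all $j$, and $\|\beta_j^*-\beta_l^*\|\ge\Delta$ for $j\ne l$, where $R\ge1\ge\Delta>0$.

The bound 1 in Assumption 1 only fixes the scale of $x$. Assumption 2 bounds low-dimensional marginal densities from below near the origin. Diakonikolas et al. (2020) use a similar condition for learning halfspaces.

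After a constant rescaling, the following laws satisfy both assumptions with $\rho$ independent of $d$:

- every isotropic log-concave law (Lovász and Vempala, 2007, Theorem 5.14);
- the multivariate Student law with more than $q$ degrees of freedom;
- any mixture that gives constant weight to one of these, the remainder being an arbitrary law satisfying Assumption 1.

Moment conditions alone do not suffice. If $x$ is uniform on $\{\pm1\}^d$, the regressors $\pm e_1$ and $\pm e_2$ generate the same distribution.

For $a\in\mathbb R^k$, define
$$p_a(y)=\frac1k\sum_j\phi(y-a_j),\qquad \ell(a,y)=\log p_a(y),\qquad s=\nabla_a\ell,\qquad I(a)=\int ss^\top p_a\,dy.$$
The Fisher information of one sample is
$$\mathcal I(\beta)=\mathbb E\big[I(\beta^\top x)\otimes xx^\top\big].$$
Our goal is to attain the Cramér–Rao risk $\operatorname{tr}(\mathcal I(\beta^*)^{-1})/n$, knowing only $k,q,\rho,R,\Delta$.

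## 3 A Data-Driven Reference for WMLR

Given a reference $\tilde\gamma\in\mathbb R^{d\times k}$ and a threshold $T$, put
$$\omega(x)=\mathbf 1\{\|x\|^2\le\sqrt{nd},\ \|\tilde\gamma^\top x\|\le T\},$$
$$D(\beta,\gamma)=\frac1n\sum_{i=1}^n\omega(x_i)\Big[\ell(\gamma^\top x_i,y_i)-\int\ell(\gamma^\top x_i,y)\,p_{\beta^\top x_i}(y)\,dy\Big].$$
The WMLR objective is
$$\widehat{\mathcal L}(\beta,\gamma,\gamma')=D(\beta,\gamma)-D(\beta,\gamma')-\lambda\big(\|\gamma-\tilde\gamma\|^2+\|\gamma'-\tilde\gamma\|^2\big),\tag{2}$$
and $\widehat{\mathcal L}(\beta)$ is its supremum over $\gamma,\gamma'$. Taking $\gamma=\gamma'=\tilde\gamma$ shows that $\widehat{\mathcal L}(\beta)\ge0$.

The discriminator and the penalty are those of Diamandis et al. (2021). We make two changes to the averaging. The model term uses the observed covariates, because their law is unknown, and $\omega$ discards unusually large covariates.

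### 3.1 Reducing the Search to $k$ Dimensions

Diamandis et al. suggest taking the top eigenvector of $\mathbb E[y^2xx^\top]$ as the reference. For non-Gaussian designs this can be inconsistent. If $x$ has independent centered uniform coordinates of variance one, then
$$\mathbb E[(\beta^\top x)^2xx^\top]=\|\beta\|^2\,\mathrm{Id}+2\beta\beta^\top-\tfrac65\operatorname{diag}(\beta_i^2),$$
and $\beta=(2,1)$ is not an eigenvector.

We use the identity $\mathbb E[y^2-1\mid x]=x^\top Mx$ instead, where $M=\frac1k\sum_j\beta_j^*\beta_j^{*\top}$. Let
$$F(X)=\mathbb E\big(x^\top(X-M)x\big)^2,\qquad \mathcal X=\{X\succeq0:\operatorname{tr}X\le R^2\}.$$
Assumption 2 concerns only $(k+1)$-dimensional marginals, while $X$ may have full rank. Positive semidefiniteness bridges this gap.

**Proposition 1.** Under Assumptions 1–3, for every $\theta\in(0,1)$ there is $\nu\in(0,1)$, polynomial in $(R,1/\rho,1/\theta)$, such that every $X\in\mathcal X$ with $F(X)\le\nu$ satisfies $\|X-M\|_{\rm op}\le\theta$.

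*Proof.* See Appendix B.

The top eigenspace of such an $X$ nearly contains all the regressors. To search inside it, expand
$$\prod_{l=1}^k\sin^2(t-a_l)=\sum_{|j|\le k}c_j(a)e^{2\mathrm ijt},\qquad\text{and set}\qquad \chi(a,y)=\sum_{|j|\le k}c_j(a)e^{2j^2}e^{2\mathrm ijy}.$$
Since $\sum_j|c_j(a)|\le1$, the real function $\chi$ is bounded by $e^{2k^2}$. The factors $e^{2j^2}$ cancel the effect of the Gaussian noise, so
$$\Gamma(\gamma):=\mathbb E\chi(\gamma^\top x,y)=\frac1k\sum_j\mathbb E\prod_l\sin^2\big((\beta_j^*-\gamma_l)^\top x\big).\tag{3}$$

### 3.2 The Algorithm

Let $[\cdot]_B$ denote clipping to $[-B,B]$. The parameters $N,\eta,B,\zeta,T,\lambda,\mu$ are specified in the results below and their proofs.

**Algorithm 1.** Reserve $\lfloor\varepsilon n/8\rfloor$ samples and divide them into $N+1$ batches of size $m$.

1. *Subspace.* Set $X_0=0$. For $t=0,\dots,N-1$, use a fresh batch to define
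$$A_t=\frac1m\sum_i\mathbf 1\{\|x_i\|^2\le\sqrt{md}\}\,[y_i^2-1-x_i^\top X_tx_i]_B\,x_ix_i^\top.$$
Find an approximate top unit eigenvector $v_t$ by the power method, and set
$$S_t=R^2\,\mathbf 1\{v_t^\top A_tv_t>0\}\,v_tv_t^\top,\qquad X_{t+1}=(1-\eta)X_t+\eta S_t.$$
Let $\widehat V$ be spanned by the top $\min(k,\operatorname{rank}X_N)$ eigenvectors of $X_N$.
2. *Reference.* Let $\mathcal G$ be a $\zeta$-net of the ball of radius $R$ in $\widehat V$. Choose $\tilde\gamma\in\mathcal G^k$ to minimize the average of $\chi(\gamma^\top x_i,y_i)$ over the last batch.
3. *GDA.* Form (2) from the unreserved samples. Starting from $\beta=\gamma=\gamma'=\tilde\gamma$, run $\lceil16\mu^{-4}\log n\rceil$ simultaneous GDA steps with
$$\alpha_{\min}=\lambda\mu^2/8,\qquad\alpha_{\max}=1/(2\lambda).\tag{4}$$
Project each column of the last $\beta$ onto the ball of radius $R$, and call the result $\beta^{\rm out}$.

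Step 1 is the Frank–Wolfe method of Hazan (2008), applied to $F$ with estimated gradients.

**Proposition 2.** Under Assumptions 1–3, for every $r\in(0,1)$ there are $N,\eta,B,\zeta,C$, polynomial in $(R,1/\Delta,1/\rho,1/r)$, with the following property. If $m\ge Cd$, then Steps 1–2 use at most $Cmd\log m$ operations, and
$$\mathbb P\big(\operatorname{dist}(\tilde\gamma,\beta^*)\le r\big)\ge1-C/m^2.$$

*Proof.* See Appendix C.

**Federated Learning.** The matrices $A_t$ are accessed only through matrix–vector products. These products, the grid scores and the gradients of (2) are all sums over samples. If the independent samples are spread across agents, Algorithm 1 therefore needs $O(\log n)$ rounds, with $O(d)$ numbers exchanged per agent in each round.

## 4 Convergence Guarantees

We first return to the symmetric problem, then treat general $k$, and finally bound the error of Algorithm 1.

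### 4.1 Global Optimality and Linear Convergence

In the symmetric problem the regressors are $\pm\beta^*$, and all variables lie in $\mathbb R^d$. Let
$$\Phi(\beta,\gamma)=\mathbb E\log\cosh\big((\beta^\top x+\xi)\gamma^\top x\big).$$
The population objective $\mathcal L(\beta)$ of Diamandis et al. is obtained from (2) by taking $D(\beta,\gamma)=\Phi(\beta^*,\gamma)-\Phi(\beta,\gamma)$. Define
$$\kappa=\inf_{\|u\|=\|v\|=\|w\|=1}\mathbb E\big[\min(1,|u^\top x|)\min(1,|v^\top x|)(w^\top x)^2\big].$$
By compactness, $\kappa>0$ unless $x$ lies almost surely in a union of three hyperplanes. Under Assumption 2, Lemma 2 in the appendix bounds $\kappa$ from below independently of $d$.

**Theorem 1.** Consider the symmetric problem under Assumption 1, with $\kappa>0$ and $\tilde\gamma\ne0$. Put $\delta=\frac12(\kappa/24)^{q/(q-4)}$. Let $\mathcal K$ be the set of $\beta$ with $0<\|\beta\|<R$ and
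$$\max\big\{\mathbb P(\tilde\gamma^\top xx^\top\beta\le0),\ \mathbb P(\tilde\gamma^\top xx^\top\beta\ge0)\big\}\ge1-\delta.$$
There is $\lambda_0=\lambda_0(\kappa,R,\|\tilde\gamma\|)$ such that, if $\beta^*\in\mathcal K$ and $\lambda>\lambda_0$, the only stationary points of $\mathcal L$ in $\mathcal K$ are the global minimizers $\pm\beta^*$.

*Proof.* See Appendix D.

For spherical Gaussian covariates, the line allowed by (1) becomes a double cone. Its aperture depends neither on the dimension nor on the signal-to-noise ratio. The cone cannot be replaced by the whole space, even with a perfect reference.

**Proposition 3.** In the symmetric problem, let $x$ be a centered spherical Gaussian vector with $d\ge2$, and let $\tilde\gamma=\beta^*\ne0$. There is a nonzero $\beta\perp\beta^*$ that globally minimizes $\mathcal L$ for all sufficiently large $\lambda$.

*Proof.* See Appendix E.

A guarantee for WMLR must therefore say which global minimizer is reached. The next theorem does so for every $k$, directly for the empirical objective.

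**Theorem 2.** Suppose that Assumption 1 holds, $\max_j\|\beta_j^*\|\le R$ and $\mathcal I(\beta^*)\succeq\mu\,\mathrm{Id}$. For every $\varepsilon\in(0,1)$ there are $r\le1/8$, $T$ and $C$, polynomial in $(R,1/\mu,1/\varepsilon)$, with the following property.

Fix $\tilde\gamma$ with $\|\tilde\gamma-\beta^*\|\le r$. Let $n\ge Cd$ and $\lambda\ge CZ^6$, where $Z=1+\max_i(\|x_i\|+|y_i|)$. Then there is an event $\mathcal E$ of probability at least $1-C(d/n)^2$ such that:

1. On $\mathcal E$, the function $\widehat{\mathcal L}$ is differentiable on $\mathcal B=\{\beta:\|\beta-\tilde\gamma\|<6r\}$ and has exactly one stationary point $\hat\beta$ there. This point minimizes $\widehat{\mathcal L}$ over $\mathbb R^{d\times k}$.
2. On $\mathcal E$, GDA with step sizes (4), started from $\gamma=\gamma'=\tilde\gamma$ and any $\beta^{(0)}$ within distance $r$ of $\tilde\gamma$, satisfies
$$\|\beta^{(t)}-\hat\beta\|\le2(1-\mu^4/16)^t\,\|\beta^{(0)}-\hat\beta\|.$$
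3. $\mathbb E\big[\|\hat\beta-\beta^*\|^2\mathbf 1_{\mathcal E}\big]\le(1+\varepsilon)\operatorname{tr}(\mathcal I(\beta^*)^{-1})/n$.

*Proof.* See Appendix F.

Neither $\hat\beta$ nor the convergence rate depends on $\lambda$, so the large regularization parameter does not slow the method.

### 4.2 Estimation Error

The information condition in Theorem 2 follows from our assumptions. The regressors need not be linearly independent, and their separation may be smaller than the noise level.

**Proposition 4.** Under Assumptions 1–3, $\mathcal I(\beta^*)\succeq\mu\,\mathrm{Id}$ for some $\mu$ polynomial in $(R,1/\Delta,1/\rho)$.

*Proof.* See Appendix G.

**Theorem 3 (Main result).** Under Assumptions 1–3, for every $\varepsilon\in(0,1)$ there are a choice of parameters for Algorithm 1 and a constant $C$, polynomial in $(R,1/\Delta,1/\rho,1/\varepsilon)$, such that the following holds whenever $n\ge Cd$.

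The algorithm uses at most $Cnd\log n$ operations. With probability at least $1-C(d/n)^2$, its GDA iterates converge at the linear rate $1-\mu^4/16$ to a global minimax solution of (2). Moreover,
$$\mathbb E\operatorname{dist}(\beta^{\rm out},\beta^*)^2\le(1+\varepsilon)\,\frac{\operatorname{tr}(\mathcal I(\beta^*)^{-1})}{n}.$$

*Proof.* See Appendix H.

**Theorem 4.** Under Assumptions 1–3, for every $\varepsilon\in(0,1)$ there are $r<\Delta/6$ and $C$, polynomial in the same parameters, such that the following holds for $n\ge Cd$. Every estimator $\check\beta$, even one that knows the law of $x$, satisfies
$$\sup_{\|\beta-\beta^*\|\le r}\ \frac{n\,\mathbb E_\beta\operatorname{dist}(\check\beta,\beta)^2}{\operatorname{tr}(\mathcal I(\beta)^{-1})}\ge1-\varepsilon.$$

*Proof.* See Appendix I.

**Remark 1.** The constant $C$ controls the required sample size and the running time, but does not multiply the risk. We have not optimized it. Its degree grows with $k$, and it grows with $R$, so the sample requirement is not uniform in the noiseless limit. Assumption 2 also excludes discrete designs and intercepts. Theorems 1 and 2 do not use that assumption.

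# Appendix

Auxiliary letters are local to each section.

## A Auxiliary Lemmas

Assumption 1 and Minkowski's inequality give, for every matrix $u$ with $d$ rows and every symmetric $A$,
$$\big\|\,\|u^\top x\|\,\big\|_{L^q}\le\|u\|,\qquad\|x^\top Ax\|_{L^{q/2}}\le\|A\|_*.\tag{5}$$
For a $k\times k$ matrix $H$ we have $\langle u,(H\otimes xx^\top)u'\rangle=(u^\top x)^\top H(u'^\top x)$. Hence, for random $H$,
$$\big\|\mathbb E[H\otimes xx^\top]\big\|_{\rm op}\le\sup_{\|v\|=1}\mathbb E\big[\|H\|_{\rm op}(v^\top x)^2\big].\tag{6}$$
The same bound holds for sample averages.

**Lemma 1.** Let $(x_i,f_i)_{i\le m}$ be i.i.d., with $x_i$ satisfying Assumption 1 and $|f_i|\le\mathbf 1\{\|x_i\|^2\le\sqrt{md}\}$. For $\eta\in(0,1)$ there is $C$, polynomial in $1/\eta$, such that $m\ge Cd$ implies
$$\mathbb P\Big(\Big\|\frac1m\sum_if_ix_ix_i^\top-\mathbb E[fxx^\top]\Big\|_{\rm op}>\eta\Big)\le\frac C{m^2}.$$

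*Proof.* We use the following case of Tikhomirov (2018, Theorem 1). Let $W\in\mathbb R^{d'}$ be centered with identity covariance, and suppose that $\mathbb E(v^\top W)^4\le30$ for unit $v$. For $m\ge2d'$ independent copies, with probability at least $1-1/d'$,
$$\Big\|\frac1m\sum_iW_iW_i^\top-\mathrm{Id}\Big\|_{\rm op}\le K\Big[\frac{\max_i\|W_i\|^2}m+\sqrt{\frac{d'}m}\Big(1+\log^4\frac m{d'}\Big)\Big],$$
where $K$ is absolute.

By splitting $f$ into its positive and negative parts, it suffices to obtain accuracy $\eta/2$ for $f\ge0$. Take $d'=\lfloor c_0\eta^4m\rfloor$ with a small absolute $c_0$. For $m\ge Cd$ we have $d'\ge\max(d,\sqrt{md},6)$.

Let $U$ be $\sqrt f\,x$ times an independent random sign, embedded in $\mathbb R^{d'}$. Put $\Sigma=\mathbb EUU^\top\preceq\mathrm{Id}$ and $A=(\mathrm{Id}-\Sigma)^{1/2}$. Let $e$ be independent and uniform on $\{\pm1\}^{d'}$. The three vectors $W^\pm=U\pm Ae$ and $e$ satisfy the hypotheses above, and their squared norms are at most $4d'$. Also,
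$$UU^\top-\Sigma=\tfrac12\sum_\pm(W^\pm W^{\pm\top}-\mathrm{Id})-A(ee^\top-\mathrm{Id})A.$$
Thus $S=\sum_i(U_iU_i^\top-\Sigma)$ satisfies $\mathbb P(\|S\|_{\rm op}>t)\le3/d'$ for $t=\eta m/16$.

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.7) states that, for independent symmetric $Y_i$ in a normed space,
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>2a+b\Big)\le4\,\mathbb P\Big(\Big\|\sum Y_i\Big\|>a\Big)^2+\mathbb P(\max_i\|Y_i\|>b).$$
Apply it to $S-S'$, where $S'$ is an independent copy, with $a=2t$ and $b=t$. The summands have norm at most $d'\le t$, so $\mathbb P(\|S-S'\|_{\rm op}>5t)\le144/d'^2$. Since $\mathbb P(\|S'\|_{\rm op}\le t)\ge1/2$, we get $\mathbb P(\|S\|_{\rm op}>6t)\le288/d'^2$. ∎

**Lemma 2.** Let Assumption 2 hold, and let at most $k^2$ nonzero vectors $v_i$ span a space $W$ of dimension at most $k+1$. For $0<t\le\rho$, with probability at least $\rho t^{k+1}/2$,
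$$\|P_Wx\|\le t\qquad\text{and}\qquad|v_i^\top x|\ge c_kt\|v_i\|\ \text{ for all }i.$$

*Proof.* We have $\mathbb P(\|\rho U_W\|\le t)\ge t^{k+1}$. Given this event, $\rho U_W$ is distributed as $tU_W$. The one-dimensional marginals of $U_W$ have density at most $C_k$. For small $c_k$, a union bound shows that all the lower bounds hold with conditional probability at least $1/2$. Now apply Assumption 2. ∎

**Lemma 3.** For all $a$, $0\preceq I(a)\preceq\mathrm{Id}/k$. Under Assumption 1,
$$\mathcal I(\beta)\preceq\mathrm{Id}/2,\qquad\|\mathcal I(\beta)-\mathcal I(\beta')\|_{\rm op}\le C_k\|\beta-\beta'\|.$$

*Proof.* For $y=a_z+\xi$,
$$s_j=\mathbb E[\mathbf 1\{z=j\}\xi\mid y],\qquad t_{ij}:=\frac{\partial_i\partial_jp_a}{p_a}=\mathbb E[\mathbf 1\{z=i=j\}(\xi^2-1)\mid y].$$
Jensen's inequality gives $w^\top I(a)w\le\mathbb E(w_z\xi)^2=\|w\|^2/k$. Moreover,
$$\partial_iI_{jl}=\mathbb E[t_{ij}s_l+s_jt_{il}-s_is_js_l].$$
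The inequalities of Hölder and Jensen bound this by an absolute constant, so $I$ is $C_k$-Lipschitz. The claims about $\mathcal I$ follow from (5) and (6). ∎

## B Proof of Proposition 1

Let $V$ be the span of the regressors, $P=P_V$ and $P^\perp=\mathrm{Id}-P$. Fix $\tau\in(0,1)$.

**Claim.** If $\operatorname{tr}(P^\perp XP^\perp)\ge\tau^2$, then $F(X)\ge c$, where $c$ is polynomial in $(R,1/\rho,1/\tau)$.

Draw $g\sim\mathcal N(0,X)$ independently of $x$. For $t\le\rho/2$, consider the event
$$\mathcal A=\{\|Px\|\le t,\ |g^\top x|\ge\rho\tau/8\}.$$
We bound its probability from below by conditioning on $g$, and from above by conditioning on $x$.

Since $\mathbb E\|P^\perp g\|^4\le3(\mathbb E\|P^\perp g\|^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(\|P^\perp g\|\ge\tau/2)\ge3/16$. Fix such a $g$ and let $W=V\oplus\operatorname{span}(P^\perp g)$. Then $\mathcal A$ depends only on $P_Wx$, and $\dim W\le k+1$.

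The $V$-component of $\rho U_W$ has norm at most $t$ with probability at least $t^{k+1}$. Given such a component, the remaining coordinate is uniform on an interval of length at least $\rho$. Hence $g^\top(\rho U_W)$ is uniform on an interval of length at least $\rho\tau/2$. Its absolute value is at least $\rho\tau/8$ with probability at least $1/2$. Assumption 2 therefore yields
$$\mathbb P(\mathcal A)\ge\frac{3\rho}{32}t^{k+1}.$$

On the other hand, $\|Px\|\le t$ implies $x^\top Mx\le R^2t^2$. Then either $|x^\top(X-M)x|>t^2$ or $x^\top Xx\le2R^2t^2$. In the second case, $g^\top x$ is conditionally a centered Gaussian of variance at most $2R^2t^2$. Markov's inequality, applied to each case, gives
$$\mathbb P(\mathcal A)\le\frac{F(X)}{t^4}+C_k\Big(\frac{Rt}{\rho\tau}\Big)^{k+2}.$$
Choose $t=c_k\rho(\rho\tau/R)^{k+2}$, so that the last term is at most $\rho t^{k+1}/32$. Then $F(X)\ge\rho t^{k+5}/16$, which proves the claim.

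Now suppose that $F(X)<c$. By the claim, $P^\perp X^{1/2}$ has Frobenius norm at most $\tau$, so $\|P^\perp X\|_*\le R\tau$. Since $X-PXP=P^\perp X+PXP^\perp$,
$$\|X-PXP\|_*\le2R\tau.$$
The symmetric matrix $A=PXP-M$ acts on $V$. By Assumption 2, equivalence of norms on symmetric matrices of order at most $k$, and (5),
$$c_k\rho^{5/2}\|A\|_{\rm op}\le\|x^\top Ax\|_{L^2}\le\sqrt{F(X)}+2R\tau.$$
Thus $\|X-M\|_{\rm op}\le C_k\rho^{-5/2}(\sqrt{F(X)}+R\tau)$. Choosing $\tau$ and then $\nu$ completes the proof. ∎

## C Proof of Proposition 2

We fix $\zeta\in(0,1)$ at the end. Put $\theta=\zeta^2/(2k)$, take $\nu$ from Proposition 1, and set
$$\eta=\nu/(6R^4),\qquad N=\lceil\eta^{-1}\log(1/\eta)\rceil.$$
Every $X_t$ lies in $\mathcal X$, as does $M$.

**Gradient estimates.** Condition on $X_t$. Let $e=y^2-1-x^\top X_tx$ and
$$A_t^*=\mathbb E[e\,xx^\top]=\mathbb E\big[(x^\top(M-X_t)x)\,xx^\top\big].$$
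By (5), $\|e\|_{L^{q/2}}\le C$ and $\|A_t^*\|_{\rm op}\le2R^2$. For unit $v$, Hölder's inequality bounds the bias from clipping:
$$\mathbb E\big[|e|\mathbf 1\{|e|>B\}(v^\top x)^2\big]\le B^{-(q-4)/2}\|e\|_{L^{q/2}}^{(q-2)/2}.$$
Choose $B\ge1$ so that this is at most $\eta/3$. The bias from discarding large $x$ is at most
$$B\,\mathbb E[\|x\|^2(v^\top x)^2]/\sqrt{md}\le B\sqrt{d/m}\le\eta/3.$$
Lemma 1 with accuracy $\eta/(3B)$ now gives $\|A_t-A_t^*\|_{\rm op}\le\eta$, with probability at least $1-C/m^2$.

**Power method.** On this event, $A=A_t+3R^2\mathrm{Id}$ satisfies $0\preceq A\preceq6R^2\mathrm{Id}$. Let $g$ be uniform on the unit sphere. With probability at least $1-m^{-2}$, its inner product with a fixed top eigenvector has modulus at least $m^{-3}$. The sequence $g^\top A^jg$ is log-convex, so
$$\frac{g^\top A^{2j+1}g}{g^\top A^{2j}g}\ge(g^\top A^{2j+1}g)^{1/(2j+1)}\ge\lambda_{\max}(A)\,m^{-6/(2j+1)}.$$
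Taking $v_t\propto A^jg$ with $j=\lceil18R^2\eta^{-1}\log m\rceil$ gives $v_t^\top A_tv_t\ge\lambda_{\max}(A_t)-\eta$.

**Descent.** It follows that $\langle A_t,S_t\rangle\ge\langle A_t,M\rangle-R^2\eta$. Hence
$$\langle A_t^*,S_t-X_t\rangle\ge\langle A_t^*,M-X_t\rangle-3R^2\eta=F(X_t)-3R^2\eta.$$
Expanding the quadratic $F$ and using (5),
$$F(X_{t+1})\le F(X_t)-2\eta\langle A_t^*,S_t-X_t\rangle+4\eta^2R^4\le(1-2\eta)F(X_t)+10\eta^2R^4.$$
A union bound covers all $N$ steps. Since $F(0)\le R^4$, we obtain $F(X_N)\le6\eta R^4=\nu$, and so $\|X_N-M\|_{\rm op}\le\theta$.

The matrix $M$ has rank at most $k$. By Weyl's inequality, every unit $v\perp\widehat V$ satisfies $v^\top X_Nv\le\theta$. Therefore
$$(v^\top\beta_j^*)^2\le k\,v^\top Mv\le2k\theta=\zeta^2.$$
Each regressor is thus within $\zeta$ of $\widehat V$, and within $2\zeta$ of $\mathcal G$.

**Grid search.** For $\gamma\in\mathcal G^k$, let $h(\gamma)=\max_j\min_l\|\beta_j^*-\gamma_l\|$. Then
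$$c_1h(\gamma)^{2k}\le\Gamma(\gamma)\le h(\gamma)^2,$$
with $c_1$ polynomial in $(R,1/\rho)$. For the upper bound, keep only the factor of the nearest $\gamma_l$ in each term of (3). For the lower bound, take the maximizing $j$ and apply Lemma 2 to the $k$ vectors $\beta_j^*-\gamma_l$ with $t=\rho/(2R)$. On the resulting event, each sine has an argument of modulus in $[c_kt\,h(\gamma),1]$, and $|\sin u|\ge|u|/2$ there.

We may take $|\mathcal G|\le(C_kR/\zeta)^k$. By Hoeffding's inequality, all empirical scores are within $\zeta^2$ of their means with probability at least $1-C/m^2$. Some candidate has $\Gamma\le4\zeta^2$, so $\Gamma(\tilde\gamma)\le6\zeta^2$.

Choose $\zeta$ so that this forces $h(\tilde\gamma)\le\min(r/\sqrt k,\Delta/3)$. Distinct regressors then have distinct nearest columns, which gives $\operatorname{dist}(\tilde\gamma,\beta^*)\le r$.

**Cost.** Store $X_t$ as a sum of at most $N$ rank-one matrices. A product with $A_t$ costs at most $Cmd$ operations, and there are at most $C\log m$ such products. The eigendecomposition of $X_N$ and the grid search cost at most $Cmd$. ∎

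## D Proof of Theorem 1

Write $A=\|\tilde\gamma\|$ and $\pi(\beta)=\mathbb P(\tilde\gamma^\top xx^\top\beta<0)$. The objective is even in $\beta$ and in $\beta^*$. We may therefore assume that $\pi(\beta^*)\le\delta$, and consider a stationary point $\hat\beta\in\mathcal K$ with $\pi(\hat\beta)\le\delta$.

**The mixed derivative.** Let $h(t)=\tanh t+t\operatorname{sech}^2t$ and $K_b(y)=\phi(y-b)-\phi(y+b)$. Then
$$J(\beta,\gamma):=-\partial_\beta\nabla_\gamma D=\mathbb E\big[\bar h(\gamma^\top x,\beta^\top x)\,xx^\top\big],\qquad\bar h(a,b)=\int_0^\infty h(ay)K_b(y)\,dy.$$
For $y>0$, $K_b(y)$ has the sign of $b$. For $a,b\ge0$, put
$$g(a,b)=\mathbb E\tanh(a(b+\xi))=\int_0^\infty\tanh(ay)K_b(y)\,dy.$$
Since $\tanh t\le h(t)\le2\tanh t$ for $t\ge0$, the number $\bar h(a,b)$ has the sign of $ab$. Its modulus lies between $g(|a|,|b|)$ and $2g(|a|,|b|)$.

The function $g$ vanishes on the axes and is nondecreasing in each variable. It is concave in $a$ because $\tanh$ is concave on $[0,\infty)$. It is concave in $b$ because $\partial_b^2g=a^2\int_0^\infty\tanh''(ay)K_b(y)\,dy\le0$. Consequently, for $a,b>0$ and $s,t\ge0$,
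$$\min(1,s)\min(1,t)\le\frac{g(sa,tb)}{g(a,b)}\le\max(1,s)\max(1,t).$$

Take $\beta\ne0$, $s=|\tilde\gamma^\top x|/A$ and $t=|\beta^\top x|/\|\beta\|$. For unit $w$, Hölder's inequality gives
$$\frac{w^\top J(\beta,\tilde\gamma)w}{g(A,\|\beta\|)}\ge\kappa-3\,\mathbb E\big[\mathbf 1\{\tilde\gamma^\top xx^\top\beta<0\}(1+s)(1+t)(w^\top x)^2\big]\ge\kappa-12\,\pi(\beta)^{1-4/q}.$$
Using concavity once more, we conclude that
$$J(\beta,\tilde\gamma)\succeq\frac{\kappa\,g(A,R)}{2R}\,\|\beta\|\,\mathrm{Id}\qquad\text{if }\|\beta\|\le R\text{ and }\pi(\beta)\le2\delta.\tag{7}$$
Also, $|h'|\le2$ and $\int_0^\infty yK_b(y)\,dy=b$. Hence
$$\|J(\beta,\gamma)-J(\beta,\tilde\gamma)\|_{\rm op}\le2\|\gamma-\tilde\gamma\|\,\|\beta\|.\tag{8}$$

**The inner problem.** Let $L=1+R^2$. For $\|\beta\|<R$ we have $0\preceq\nabla^2_\gamma\Phi\preceq L\,\mathrm{Id}$. Thus $\|\nabla_\gamma^2D\|_{\rm op}\le L$, and also $\nabla_\gamma D(\beta,0)=0$. Set
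$$\lambda_0=\max\Big\{L,\ \frac{4LAR}{\kappa\,g(A,R)}\Big\}.$$
For $\lambda>\lambda_0$, the inner problem is strongly concave. Its solution satisfies
$$\nabla_\gamma D(\beta,\gamma)=2\lambda(\gamma-\tilde\gamma),\qquad\nabla_\gamma D(\beta,\gamma')=-2\lambda(\gamma'-\tilde\gamma).\tag{9}$$
Since $\|\nabla_\gamma D(\beta,\gamma)\|\le L\|\gamma\|$, both $\gamma$ and $\gamma'$ lie within $LA/\lambda$ of $\tilde\gamma$. By Danskin's theorem,
$$\nabla\mathcal L(\beta)=\nabla_\beta D(\beta,\gamma)-\nabla_\beta D(\beta,\gamma')=-\bar J^\top(\gamma-\gamma'),\tag{10}$$
where $\bar J$ is the average of $J(\beta,\cdot)$ over the segment $[\gamma',\gamma]$.

**Conclusion.** At $\hat\beta$, (7) and (8) show that $\bar J\succ0$. So $\gamma=\gamma'$ by (10), and (9) then gives $\nabla_\gamma D(\hat\beta,\tilde\gamma)=0$. We also have $\nabla_\gamma D(\beta^*,\tilde\gamma)=0$.

Along $\beta_t=(1-t)\beta^*+t\hat\beta$, a sign disagreement with $\tilde\gamma^\top x$ requires one at an endpoint. Thus $\pi(\beta_t)\le2\delta$. Now
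$$0=\int_0^1(\hat\beta-\beta^*)^\top J(\beta_t,\tilde\gamma)(\hat\beta-\beta^*)\,dt,$$
and (7) forces $\hat\beta=\beta^*$. Finally, $\mathcal L(\pm\beta^*)=0$ and $\mathcal L\ge0$. ∎

## E Proof of Proposition 3

Let $m(\beta)=\nabla_\gamma\Phi(\beta,\beta^*)$, and fix a unit vector $e\perp\beta^*$. Let $O$ be the orthogonal map that fixes $\beta^*$ and negates its orthogonal complement. Rotational invariance gives $Om(\beta)=m(O\beta)$, and $m$ is even. Hence $m(\beta^*)$ and every $m(te)$ are parallel to $\beta^*$.

Put $f(\beta)=\beta^{*\top}m(\beta)=\mathbb E[u\tanh u]$, where $u=(\beta^\top x+\xi)\beta^{*\top}x$. The sign property of $\bar h$ in Appendix D gives
$$f(\beta^*)-f(0)=\int_0^1\beta^{*\top}J(t\beta^*,\beta^*)\beta^*\,dt>0.$$
Also, $f(te)\ge\mathbb E|u|-1\to\infty$ as $t\to\infty$. By continuity, some $t>0$ satisfies $m(te)=m(\beta^*)$.

At $\beta=te$, the pair $(\tilde\gamma,\tilde\gamma)$ is therefore a critical point of the inner problem. That problem is strongly concave for large $\lambda$, so $\mathcal L(te)=0$. ∎

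## F Proof of Theorem 2

Write $\mathcal I=\mathcal I(\beta^*)$, $a=\tilde\gamma^\top x$ and $\eta=\varepsilon\mu^2/12$. By Lemma 3, $\mu\le\|\mathcal I\|_{\rm op}\le1/2$. Let $\mathbb E_n$ denote the sample average. We choose $T\ge1$ first, then $r$, and then $C$. Define
$$G(\beta)=\nabla_\gamma D(\beta,\tilde\gamma)=\mathbb E_n\Big[\omega\Big(s(a,y)-\int s(a,t)\,p_{\beta^\top x}(t)\,dt\Big)\otimes x\Big],$$
$$J(\beta)=-\partial_\beta G(\beta)=\mathbb E_n\big[\omega\,H(a,\beta^\top x)\otimes xx^\top\big].$$
Here $H(a,b)=\partial_b\int s(a,t)p_b(t)\,dt$. Its $l$-th column is $\frac1k\mathbb E\,\partial_ys(a,b_l+\xi)$, and $H(a,a)=I(a)$.

**Step 1: Bounds on the score.** Let $\|a\|\le T$ and $w_j=\phi(y-a_j)/\sum_l\phi(y-a_l)$, so that $s_j=w_j(y-a_j)$. Differentiating in $y$,
$$w_j'=\sum_lw_jw_l(a_j-a_l),\qquad|w_j'|\le2Tw_j,\qquad|w_j''|\le4T\sum_lw_jw_l|a_j-a_l|.$$
Moreover,
$$w_jw_l\le\min\Big(\frac{w_j}{w_l},\frac{w_l}{w_j}\Big)=\exp\Big(-|a_j-a_l|\,\Big|y-\frac{a_j+a_l}2\Big|\Big).$$
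This gives $w_jw_l|a_j-a_l|\,|y-a_j|\le1+2T^2$. So $\partial_ys$ and $\partial_y^2s$ are bounded by $C_kT^3$, uniformly in $y$. For a suitable $L_0=C_kT^3\ge1$,
$$\|\partial_ys\|\le L_0,\qquad\|H(a,b)-I(a)\|_{\rm op}\le L_0\min(1,\|a-b\|).\tag{11}$$

**Step 2: The Jacobian.** We show that, with probability at least $1-C/n^2$,
$$\sup_{\beta\in\mathcal B}\|J(\beta)-\mathcal I\|_{\rm op}\le\eta/2.\tag{12}$$
Since $1-\omega\le\|x\|^2/\sqrt{nd}+\|a\|^2/T^2$, equations (5) and (6) and Lemma 3 give
$$\|\mathbb EJ(\tilde\gamma)-\mathcal I\|_{\rm op}\le\sqrt{d/n}+(\sqrt kR+1)^2/T^2+C_kr\le\eta/8.$$
Apply Lemma 1 to each of the $k^2$ blocks, with $f=\omega I_{jl}(a)$ and accuracy $\eta/(8k)$. This gives $\|J(\tilde\gamma)-\mathbb EJ(\tilde\gamma)\|_{\rm op}\le\eta/8$.

To pass from $\tilde\gamma$ to all of $\mathcal B$, put $\eta_1=\eta/(24L_0)$ and $S=\eta_1^{-1/2}$. Let
$$Y=\sup_{\|v\|=1}\big|(\mathbb E_n-\mathbb E)\min\{\omega(v^\top x)^2,S^2\}\big|.$$
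The map $t\mapsto\min(t^2,S^2)$ is $2S$-Lipschitz. Symmetrization and contraction therefore give $\mathbb EY\le8S\sqrt{d/n}$. By the bounded differences inequality and Lemma 1, with probability at least $1-C/n^2$,
$$Y\le\eta_1,\qquad\|(\mathbb E_n-\mathbb E)\,\omega xx^\top\|_{\rm op}\le\eta_1.$$
On this event, for every unit $v$ and every $u$ with $\|u\|\le6r$,
$$\mathbb E_n\,\omega\big((v^\top x)^2-S^2\big)_+\le S^{-2}+2\eta_1=3\eta_1,\qquad\mathbb E_n\,\omega\|u^\top x\|\le\sqrt2\,\|u\|\le9r.$$
We also have the pointwise bound
$$\min(1,\|u^\top x\|)(v^\top x)^2\le S^2\|u^\top x\|+\big((v^\top x)^2-S^2\big)_+.$$
Take $u=\beta-\tilde\gamma$ and $r\le\eta_1^2/3$. By (6) and (11),
$$\|J(\beta)-J(\tilde\gamma)\|_{\rm op}\le L_0(9rS^2+3\eta_1)\le\eta/4.$$
This proves (12).

**Step 3: The noise.** We have $G(\beta^*)=\frac1n\sum_ig_i$, where the $g_i$ are independent copies of the centered vector
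$$g=\omega\big(s(a,y)-\mathbb E[s(a,y)\mid x]\big)\otimes x.$$
Let $y'=a_z+\xi$, with the same $z$ and $\xi$ as in $y$. Given $x$, it has density $p_a$, and $|y-y'|\le\|(\tilde\gamma-\beta^*)^\top x\|$. For unit $u$, (5) and (11) give
$$\|\langle u,g\rangle\|_{L^2}\le\|\omega\langle u^\top x,s(a,y)\rangle\|_{L^2}\le\langle u,\mathcal I(\tilde\gamma)u\rangle^{1/2}+L_0r.$$
By Lemma 3, after decreasing $r$,
$$n\,\mathbb E\big[G(\beta^*)G(\beta^*)^\top\big]\preceq\mathcal I+\eta\,\mathrm{Id}\preceq(1+\eta/\mu)\,\mathcal I.\tag{13}$$
When $\omega=1$, we have $\|s\|\le|y|+T$ and $\|x\|^4\le nd$. Thus $\mathbb E\|g\|^2\le Cd$ and $\mathbb E\|g\|^4\le Cnd$. It follows that
$$\mathbb E\|G(\beta^*)\|^4\le n^{-3}\mathbb E\|g\|^4+3n^{-2}(\mathbb E\|g\|^2)^2\le C(d/n)^2.$$
Let $\mathcal E$ be the event that (12) holds and $\|G(\beta^*)\|\le\mu r/2$. By Markov's inequality it has the stated probability. We work on $\mathcal E$ from now on.

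**Step 4: The zero of $G$.** By (12), the map $\Psi(\beta)=\beta+\mathcal I^{-1}G(\beta)$ is $(\eta/\mu)$-Lipschitz on $\mathcal B$, and $\eta/\mu\le\varepsilon/24$. It maps the closed ball of radius $r$ around $\beta^*$ into itself. Hence $G$ has a unique zero $\hat\beta$ in $\mathcal B$, and $\|\hat\beta-\beta^*\|\le r$.

Comparing $\Psi(\hat\beta)$ with $\Psi(\beta^*)$ gives
$$\|\hat\beta-\beta^*\|\le(1-\eta/\mu)^{-1}\|\mathcal I^{-1}G(\beta^*)\|.$$
Since $(1+\eta/\mu)/(1-\eta/\mu)^2\le1+\varepsilon$, this and (13) prove part 3. We also record that, on $\mathcal B$,
$$\|G(\beta)\|\le\|\beta-\hat\beta\|\le8r\le1.$$

**Step 5: Stationary points.** The function $\ell$ is a log-sum-exp of quadratics. So $|\ell|\le C_k(1+\|a\|+|y|)^2$, and its derivatives of orders one to three are at most $C_k(1+\|a\|+|y|)^3$. The model term in $D$ equals $\frac1k\sum_l\mathbb E_\xi\,\ell(\gamma^\top x_i,\beta_l^\top x_i+\xi)$. Hence there is $L=CZ^6\ge1$ such that, for $\beta\in\mathcal B$:

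- the derivatives of $D$ of orders one to three have operator norm at most $L$ when $\|\gamma-\tilde\gamma\|\le1$;
- $|D(\beta,\gamma)-D(\beta,\tilde\gamma)|\le L\|\gamma-\tilde\gamma\|^2$ when $\|\gamma-\tilde\gamma\|\ge1$.

Let $\lambda\ge2L/\eta$. Each function $\pm D(\beta,\cdot)-\lambda\|\cdot-\tilde\gamma\|^2$ is strongly concave on the unit ball around $\tilde\gamma$. At distance one or more, its value is smaller than at $\tilde\gamma$. The maximizers $\gamma,\gamma'$ are therefore unique and satisfy (9).

By (9), $2\lambda\|\gamma-\tilde\gamma\|\le\|G(\beta)\|+L\|\gamma-\tilde\gamma\|$, and likewise for $\gamma'$. Both maximizers thus lie within $\|G(\beta)\|/\lambda\le1/\lambda$ of $\tilde\gamma$. By (12) and the bound on third derivatives,
$$\|-\partial_\beta\nabla_\gamma D(\beta,\gamma)-\mathcal I\|_{\rm op}\le\eta\qquad\text{for }\beta\in\mathcal B,\ \|\gamma-\tilde\gamma\|\le1/\lambda.\tag{14}$$
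So (10) holds for $\widehat{\mathcal L}$, with $\|\bar J-\mathcal I\|_{\rm op}\le\eta<\mu$. In particular, $\bar J$ is invertible.

At a stationary point, $\gamma=\gamma'$, and then (9) gives $G(\beta)=0$. Conversely, $G(\hat\beta)=0$ gives $\gamma=\gamma'=\tilde\gamma$. Thus $\hat\beta$ is stationary and $\widehat{\mathcal L}(\hat\beta)=0$. This proves part 1.

**Step 6: GDA.** Put
$$e=\beta-\hat\beta,\qquad u=2\lambda(\gamma-\tilde\gamma),\qquad u'=2\lambda(\tilde\gamma-\gamma'),\qquad\alpha=\mu^2/8.$$
One GDA step reads
$$u_+=\nabla_\gamma D(\beta,\gamma),\qquad u'_+=\nabla_\gamma D(\beta,\gamma'),\qquad e_+=e+\alpha\bar J^\top\bar u,$$
where $\bar u=(u+u')/2$ and $\bar J$ is the average of $-\partial_\beta\nabla_\gamma D(\beta,\cdot)$ over $[\gamma',\gamma]$.

Suppose that $\beta\in\mathcal B$ and $\|u\|,\|u'\|\le2$. Then (14) applies, so $\|\bar J-\mathcal I\|_{\rm op}\le\eta$ and $\|\bar J\|_{\rm op}\le1$. Also,
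$$\|u_+-G(\beta)\|\le\frac\eta4\|u\|,\qquad\|G(\beta)+\mathcal Ie\|\le\frac\eta2\|e\|,$$
and the first bound holds for $u'$ as well. In particular, $\|u_+\|,\|u_+'\|\le2$.

Let $E=\|e\|$ and $W=\max(\|u+\mathcal Ie\|,\|u'+\mathcal Ie\|)$, so that $\|u\|,\|u'\|\le E+W$. Write
$$e_+=(\mathrm{Id}-\alpha\mathcal I^2)e+\alpha(\mathcal I-\bar J^\top)\mathcal Ie+\alpha\bar J^\top(\bar u+\mathcal Ie),$$
$$u_++\mathcal Ie_+=(u_+-G(\beta))+(G(\beta)+\mathcal Ie)+\mathcal I(e_+-e).$$
These identities give
$$E_+\le(1-\alpha\mu^2+\alpha\eta)E+\alpha W,\qquad W_+\le(\alpha+\eta)(E+W).$$
Let $V=E+2\alpha W$. Since $2\alpha+3\eta\le\mu^2/2$,
$$V_+\le(1-\alpha\mu^2/2)E+\alpha(1+\mu^2/2)W\le(1-\mu^4/16)V.$$
Initially $u=u'=0$ and $E\le3r$, so $V\le\frac54E<4r$. As $\|\hat\beta-\tilde\gamma\|\le2r$, induction shows that every iterate stays in $\mathcal B$. This proves part 2. ∎

## G Proof of Proposition 4

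Take $u\in\mathbb R^{d\times k}$ with $\|u\|=1$, and a column $u_j$ of norm at least $k^{-1/2}$. Apply Lemma 2 with $t=\rho$ to $u_j$ and the pairwise differences of the regressors. With probability at least $c$, we have $\|u^\top x\|\ge c$, and all gaps between entries of $b=\beta^{*\top}x$ lie in $[c,2R]$.

Since $\langle u,\mathcal Iu\rangle=\mathbb E[(u^\top x)^\top I(b)(u^\top x)]$ and $I(b)\succeq0$, it suffices to show that $I(b)\succeq c\,\mathrm{Id}$ for such $b$. A common shift of the entries leaves $I(b)$ unchanged, so assume that $|b_l|\le2R$.

Given $w\in\mathbb R^k$, Lagrange interpolation provides a polynomial $Q$ of degree at most $k$ with $Q(0)=0$ and $Q'(b_l)=w_l$ for all $l$. Its coefficients have modulus at most $C\|w\|$. Replace each monomial by the monic Hermite polynomial of the same degree. The resulting polynomial $f$ satisfies
$$\mathbb Ef(t+\xi)=Q(t),\qquad\int f^2p_b\le C\|w\|^2.$$
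Keeping $f$ fixed, differentiate $\int fp_b=\frac1k\sum_lQ(b_l)$ in the direction $w$. By Cauchy–Schwarz,
$$\frac{\|w\|^2}k=\int f\,(w^\top s)\,p_b\le C\|w\|\sqrt{w^\top I(b)w}.$$
This is the required bound. ∎

## H Proof of Theorem 3

Take $\mu$ from Proposition 4. Take $r,T,\lambda$ from Theorem 2 with $\varepsilon/8$ in place of $\varepsilon$, and apply Proposition 2 with this $r$.

Each batch has size $m\ge cn$, so $\operatorname{dist}(\tilde\gamma,\beta^*)\le r$ with probability at least $1-C/n^2$. Condition on such an outcome and relabel $\beta^*$ so that $\|\tilde\gamma-\beta^*\|\le r$. Relabeling changes neither the data distribution nor the spectrum of $\mathcal I$.

Theorem 2 applies to the remaining samples, of which there are at least $(1-\varepsilon/8)n$. This gives the convergence claim, and the last iterate is within $1/n$ of $\hat\beta$. The final projection cannot increase the distance to $\beta^*$. On the failure event, the squared error is at most $4kR^2$.

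Using $(a+b)^2\le(1+\varepsilon/8)a^2+9b^2/\varepsilon$, we obtain
$$\mathbb E\operatorname{dist}(\beta^{\rm out},\beta^*)^2\le\frac{(1+\varepsilon/8)^2}{1-\varepsilon/8}\cdot\frac{\operatorname{tr}\mathcal I^{-1}}n+C\frac{d^2}{n^2}.$$
The first factor is at most $1+\varepsilon/2$. By Lemma 3, $\operatorname{tr}\mathcal I^{-1}\ge d$. The second term is therefore at most $\varepsilon\operatorname{tr}(\mathcal I^{-1})/(2n)$ once $n\ge2Cd/\varepsilon$.

Each GDA step costs at most $Cnd$ operations. Together with Proposition 2, this gives the stated running time. ∎

## I Proof of Theorem 4

Let $\mathcal I=\mathcal I(\beta^*)\succeq\mu\,\mathrm{Id}$, with $\mu$ from Proposition 4. By Lemma 3, choose $r<\Delta/6$ so that $\|\mathcal I(\beta)-\mathcal I\|_{\rm op}\le\varepsilon\mu/3$ on the closed ball $\mathcal U$ of radius $r$ around $\beta^*$.

We first remove the ambiguity of labels. Relabel $\check\beta$ to be as close as possible to $\beta^*$, project it onto $\mathcal U$, and call the result $\bar\beta$. We claim that
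$$\|\bar\beta-\beta\|\le\operatorname{dist}(\check\beta,\beta)\qquad\text{for all }\beta\in\mathcal U.$$
This is immediate if the right side is at least $2r$. Otherwise, the best relabeling for $\beta$ lies within $3r$ of $\beta^*$, while every other relabeling is at distance at least $\Delta-3r>3r$. The two choices of labels then coincide, and projection cannot increase the distance to $\beta$.

We use the van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). Let $\Pi$ be a prior on a cube, with a continuously differentiable density that vanishes on the boundary and with information matrix $\mathcal I_\Pi$. Then every estimator satisfies
$$\int\mathbb E_\beta\|\bar\beta-\beta\|^2\,d\Pi\ge\operatorname{tr}\Big[\Big(\mathcal I_\Pi+n\int\mathcal I(\beta)\,d\Pi\Big)^{-1}\Big].$$
Let the coordinates of $\beta-\beta^*$ be independent with density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, where $h=r/\sqrt{kd}$. This prior is supported in $\mathcal U$. For $n\ge Cd$,
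$$\mathcal I_\Pi=\frac{\pi^2kd}{r^2}\,\mathrm{Id}\preceq\frac{n\varepsilon\mu}3\,\mathrm{Id}.$$
The Bayes risk is therefore at least $\operatorname{tr}(\mathcal I^{-1})/(n(1+2\varepsilon/3))$. On $\mathcal U$ we also have $\operatorname{tr}\mathcal I(\beta)^{-1}\le\operatorname{tr}(\mathcal I^{-1})/(1-\varepsilon/3)$. The supremum in the theorem is thus at least
$$\frac{1-\varepsilon/3}{1+2\varepsilon/3}\ge1-\varepsilon.\qquad∎$$
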